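# Enumerating half-integral and bounded-ratio vertices: quasi-polynomial bounds that are tight for projections under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P\subseteq\mathbb R^n$ be a polytope with $N$ vertices, given as a projection of a section of the cone $\{v \mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$ or by a linear optimization oracle. Its vertices can be listed in output-polynomial time if they are 0/1 vectors. We determine the cost of allowing a third value. If all vertex coordinates lie in $\{0,1,\varphi\}$, for an integer ratio $\varphi\ge2$, the vertices can be listed in time $N^{O(\varphi\log n)}$ times a polynomial in the input size. In particular, half-integral polytopes can be enumerated in output-quasi-polynomial time. The exponent is optimal up to an absolute constant: for projections under the Exponential Time Hypothesis (ETH), and unconditionally for deterministic oracle algorithms. For coordinates in $\{0,\dots,k\}$ we obtain the exponent $O(k^2\log n)$, which is optimal for deterministic oracle algorithms. The upper bounds also cover polytopes given by inequalities without auxiliary variables. The lower bounds do not.

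**Keywords:** Vertex enumeration, half-integral polytopes, elementary modes, extended formulations.

## 1 Introduction

A matrix $S$ defines the cone $\mathcal F=\{v\mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$. Fix one coordinate to 1 and project onto a set $R$ of columns. We study how fast the vertices of the resulting polytope can be listed when their nonzero entries are of comparable size.

When $S$ is the stoichiometric matrix of a metabolic network, the extreme rays of $\mathcal F$ are its *elementary modes*. Fixing an uptake rate and keeping only the reactions in $R$ gives the attainable yields of those reactions. Many modes have the same projection, or project to points that are not vertices. One therefore wants a running time that depends on the number of vertices of the projection, and not on the number of modes.

Freire et al. [7] argued that the most useful modes are the *proportional* ones, those with a small ratio between the largest and the smallest positive entry. They proved that finding a mode of minimum ratio through a given column is NP-hard. This leaves open whether a small ratio helps with enumeration.

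For ratio 1 on a common scale it does. Bussieck and Lübbecke [3] enumerate the vertices of a 0/1 polytope with polynomial delay, and faster algorithms use only an optimization oracle [15, 6]. Without a restriction on the coordinates, no output-polynomial algorithm exists for projections [18], or for the vertices of unbounded polyhedra [12], unless P = NP. Other positive results assume simplicity [1], bounded branch-width [17] or a known list of edge directions [5]. Half-integrality provides none of these, and we know of no published output-sensitive bound for half-integral polytopes in general.

We show that, for projections and oracles, the ratio determines the complexity. The table gives the exponent of $N$, up to a factor polynomial in the input size. The lower bounds hold for polytopes whose number of vertices is polynomial in $n$.

| Vertex coordinates | Exponent | Matching lower bound |
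|---|---|---|
| $\{0,1\}$ | $1$ [3, 15] | output size |
| $\{0,\frac12,1\}$ | $O(\log n)$ | projections (ETH); deterministic oracle algorithms |
| $\{0,1,\varphi\}$, integer $\varphi\ge2$ | $O(\varphi\log n)$ | projections (ETH); deterministic oracle algorithms |
| $\{0,\dots,k\}$, $k\ge2$ | $O(k^2\log n)$ | deterministic oracle algorithms |

Several ingredients are classical. The search is the backtracking of [3], which we analyze by Maurey's sampling argument [16]. Hardness comes from taking the convex hull of a listed point set and a polytope with many vertices, a pattern that goes back to [8, 19]. Cutting a formula into about $\sqrt m$ blocks is a standard route to quasi-polynomial lower bounds [14]. The oracle arguments adapt the hiding sets of [11]. The main new construction is Lemma 1. It uses only $N$ three-valued points to generate all the unwanted vertices of a product of simplices that has $N^{\Theta(\varphi\log N)}$ vertices.

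Section 2 fixes notation and states the problem. Section 3 proves the lower bounds, and shows that a common scale is necessary. Section 4 gives the algorithm and applies it to elementary modes. Section 5 lists what remains open.

## 2 Notation and definitions

All data are rational, and $\log$ is the binary logarithm. One column of $S$ has index 0. For a set $R$ of $n\geq 2$ columns, let
$$P(S,R)=\{v_R\mid Sv=\mathbf 0,\ v\ge\mathbf 0,\ v_0=1\}.$$
We assume that this set is nonempty and bounded. Any polytope in $\mathbb R^n_{\ge0}$ given by linear inequalities, with or without auxiliary variables, can be put in this form in polynomial time.

The *ratio* of a nonzero vector $x\ge\mathbf 0$ is $\max_i x_i/\min_{i:x_i>0}x_i$, as in [7]. For a finite set $\Sigma$, a *$\Sigma$-polytope* is a polytope whose vertices lie in $\Sigma^n$. The nonzero vertices of a $\{0,1,\varphi\}$-polytope have ratio at most $\varphi$. Up to scaling, the $\{0,1,2\}$-polytopes are the *half-integral* ones, whose vertices lie in $\{0,\frac12,1\}^n$.

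**Problem 1. [VE($\Sigma$)]** Given a $\Sigma$-polytope $P\subseteq\mathbb R^n$, list its vertices and stop.

We consider two models.

- In the *matrix model*, the input is a pair $(S,R)$ with $P=P(S,R)$.
- In the *oracle model*, the algorithm receives $n$ and may query vectors $c$. Each answer is some point of $P$, of polynomial encoding length, that maximizes $c\cdot x$.

We write $N$ for the number of vertices, which is not given to the algorithm, and $L$ for the input size. In the oracle model, $L$ is $n$ plus the encoding length of $\Sigma$.

We use the following fact [9, Theorem 6.4.9]. For a rational polytope with a known bound on the encoding length of its vertices, optimization and separation reduce to each other in polynomial time. Hence, in both models, linear programs over the intersection of $P$ with explicit inequalities are solvable in polynomial time. Lexicographic optimization finds an optimal vertex of $P$.

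We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [10]: there is $\delta>0$ such that 3SAT with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

## 3 Complexity of the VE problem

### 3.1 A polytope built from conflicts

Fix integers $\varphi\ge2$ and $r\ge3$, and put $g=\lfloor\varphi/2\rfloor$ and $t=gr$. Note that $\varphi\le3g$. We take $t$ *blocks*, divided into $g$ *groups* of $r$ blocks each. A *label* is an element of $\mathbb F_2^r$. There is one coordinate $(i,c)$ for each block $i$ and label $c$, so $n=t2^r$.

Let $d^{i,a}$ be the 0/1 vector with support $\{(i,c)\mid c\ne a\}$. For a *labeling* $\sigma=(\sigma_1,\dots,\sigma_t)$, put
$$p^\sigma=\sum_{i=1}^t d^{i,\sigma_i}.$$

Let $\mathcal K$ be a nonempty set of quadruples $(i,a,j,b)$, where $i\ne j$ are blocks and $a,b$ are labels. We call its elements *conflicts*. A labeling $\sigma$ *contains* $(i,a,j,b)$ if $\sigma_i=a$ and $\sigma_j=b$.

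For each conflict $\kappa=(i,a,j,b)$, define $q^\kappa=d^{i,a}+d^{j,b}$. For each group $G$, each $\xi\in\mathbb F_2^r$ and each $\beta\in\mathbb F_2^G$, define also
$$q^{\kappa,G,\xi,\beta}=q^\kappa+\varphi\cdot\mathbf 1\big\{(l,c)\ \big|\ l\in G\setminus\{i,j\},\ \langle\xi,c\rangle\ne\beta_l\big\},$$
where $\mathbf 1\{\cdot\}$ denotes an indicator vector. Let $V$ be the set of all points of these two kinds, and put
$$Q=\operatorname{conv}V,\qquad P=\operatorname{conv}\big(V\cup\{p^\sigma\mid\sigma\text{ a labeling}\}\big).$$
Both are $\{0,1,\varphi\}$-polytopes. When $r$ is large in terms of $\varphi$,
$$n\le2^{2r},\qquad |V|\le t^24^r(1+g4^r)\le2^{5r}.\tag{1}$$

**Lemma 1.** *The point $p^\sigma$ lies in $Q$ if and only if $\sigma$ contains a conflict.*

*Proof.* Suppose that $p^\sigma\in Q$. All points of $V$ are nonnegative, so one of them has its support inside that of $p^\sigma$. Let $(i,a,j,b)$ be the conflict of that point. Its only zero in block $i$ is at $(i,a)$, while $p^\sigma$ vanishes at $(i,\sigma_i)$. Hence $\sigma_i=a$, and likewise $\sigma_j=b$.

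Conversely, suppose that $\sigma$ contains $\kappa=(i,a,j,b)$. Fix a group $G$. For each $\xi$, put $\beta(\xi)_l=\langle\xi,\sigma_l\rangle$ for $l\in G$. The condition $\langle\xi,c\rangle\ne\beta(\xi)_l$ says that $\langle\xi,c+\sigma_l\rangle=1$. It never holds if $c=\sigma_l$, and it holds for exactly half of the vectors $\xi$ otherwise. Therefore $Q$ contains
$$x^G=2^{-r}\sum_\xi q^{\kappa,G,\xi,\beta(\xi)}=q^\kappa+\frac\varphi2\sum_{l\in G\setminus\{i,j\}}d^{l,\sigma_l}.$$
Since $2g\le\varphi$, the identity
$$p^\sigma=\Big(1-\frac{2g}\varphi\Big)q^\kappa+\frac2\varphi\sum_Gx^G$$
expresses $p^\sigma$ as a convex combination of points of $Q$. □

Although there are $2^{gr^2}$ labelings, $P$ has a small description, by the usual formulation for the convex hull of a union [2]. Take nonnegative variables $x_{i,c}$, $y_{i,a}$, $\lambda_q$ ($q\in V$), $\mu$ and $v_0$, subject to
$$x=\sum_{q\in V}\lambda_q\,q+\sum_{i,a}y_{i,a}\,d^{i,a},\qquad \sum_a y_{i,a}=\mu\quad(1\le i\le t),\qquad \mu+\sum_{q\in V}\lambda_q=v_0.\tag{2}$$
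For fixed $\mu$, the sum $\sum_{i,a}y_{i,a}d^{i,a}$ ranges over $\mu\cdot\operatorname{conv}\{p^\sigma\}$. Thus $P=P(S,R)$, where $S$ is the matrix of (2) and $R$ indexes the variables $x$. The entries of $S$ lie in $\{0,\pm1,\pm\varphi\}$. By (1), $L\le2^{8r}$ for large $r$.

### 3.2 The matrix model

**Theorem 1.** *Assume ETH. There is $\varepsilon>0$ such that, for every integer $\varphi\ge2$, no deterministic algorithm solves* VE($\{0,1,\varphi\}$) *in the matrix model in time $O(s^{\varepsilon\varphi\log s})$, where $s=L+N$.*

*Proof.* Fix $\varphi$, and consider a formula with $m$ clauses of three literals each. Let $r$ be the least multiple of 3 with $gr^2\ge3m$. For large $m$ we have $gr^2\le4m$, and hence $\varphi r^2\le12m$.

Repeat clauses until there are $gr^2/3$ of them, and give $r/3$ clauses to each block. A block then has $r$ literal occurrences, and we read a label as a list of truth values for them. For $i\neq j$, declare $(i,a,j,b)$ a conflict if the labels $a$ and $b$

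- make all three occurrences in some clause of block $i$ or $j$ false, or
- give two occurrences in these blocks values that disagree on the underlying variable.

The formula is satisfiable if and only if some labeling contains no conflict. The system (2) can be built in time $2^{O(r)}$.

If the formula is unsatisfiable, Lemma 1 gives $P=Q$. Then all vertices of $P$ belong to $V$, and $s\le2^{9r}$. If the formula is satisfiable, Lemma 1 gives $P\ne Q$, so $P$ has a vertex outside $V$.

Suppose that an algorithm as in the statement exists. On unsatisfiable formulas it stops within
$$O\big(2^{81\varepsilon\varphi r^2}\big)=O\big(2^{972\varepsilon m}\big)$$
steps. Run it for that many steps. Answer "unsatisfiable" exactly when it has stopped and has listed only points of $V$. This decides 3SAT, and contradicts ETH for $\varepsilon=\delta/1000$. □

**Corollary 1.** *Under ETH, the vertices of a half-integral polytope given by an extended formulation cannot be listed in time $s^{o(\log s)}$.*

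In VE($\Sigma$), all vertices are measured on one scale. The ratio of [7] lets each ray have its own. For projections, a bound of this weaker kind does not give an output-polynomial algorithm even when the ratio is 1. A related fact for unbounded 0/1 polyhedra appears in [4].

**Theorem 2.** *Unless* P = NP, *no output-polynomial algorithm lists the extreme rays of $\{v_R\mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$. This holds even if $S$ has entries in $\{0,\pm1\}$ and every extreme ray of the projection has ratio 1.*

*Proof.* Given a formula with $m\ge2$ clauses, use one block per clause, labels in $\mathbb F_2^3$, and the conflicts of the previous proof. No groups are needed. Let $V'$ consist of the polynomially many vectors $(1,q^\kappa)$ and $(0,d^{i,a})$. Let $C$ be the cone generated by $V'$ and all vectors $(1,p^\sigma)$.

All these generators are 0/1 vectors, so every extreme ray of $C$ has ratio 1. The cone has a description like (2), with one multiplier for each vector of $V'$. The multipliers of the vectors $(0,d^{i,a})$ are omitted from the last equation, and column 0 is included in $R$.

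If $\sigma$ contains $\kappa=(i,a,j,b)$, then
$$(1,p^\sigma)=(1,q^\kappa)+\sum_{l\ne i,j}(0,d^{l,\sigma_l}).$$
Conversely, a nonnegative combination of $V'$ equal to $(1,p^\sigma)$ must use some $(1,q^\kappa)$. Comparing supports shows that $\sigma$ contains $\kappa$. Hence $C=\operatorname{cone}V'$ exactly when the formula is unsatisfiable. Running an output-polynomial algorithm with a time limit, as before, would decide 3SAT in polynomial time. □

### 3.3 The oracle model

We need the following theorem of Giannopoulos and Hartzoulaki [20]; see also [13]. We state only the case of $n^2$ points. Here $B_2$ and $B_\infty$ are the Euclidean and maximum-norm unit balls.

**Theorem 3 ([20]).** *There is an absolute constant $\gamma\in(0,1]$ such that, for all large $n$, there are $X_1,\dots,X_{n^2}\in\{-1,1\}^n$ with*
$$\operatorname{conv}\{\pm X_1,\dots,\pm X_{n^2}\}\supseteq\gamma\big(B_\infty\cap\sqrt{\ln n}\,B_2\big).$$

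**Theorem 4.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\varphi,k\ge2$ be integers, and let either*

(a) *$\Sigma=\{0,1,\varphi\}$ and $h=\varphi$, or*

(b) *$\Sigma=\{0,\dots,k\}$ and $h=k^2$.*

*For infinitely many $M$ there is a $\Sigma$-polytope, with at most $M$ coordinates and at most $M$ vertices, on which every deterministic oracle algorithm for* VE($\Sigma$) *makes at least $M^{\varepsilon h\log M}$ queries.*

*Proof.* Run the algorithm on a $\Sigma$-polytope $Q$. Say that a query $c$ *sees* a point $z$ if $c\cdot z>\max_{x\in Q}c\cdot x$. The points seen by one query form a convex set disjoint from $Q$.

Every $z\in\Sigma^n\setminus Q$ must be seen by some query. Otherwise all the answers would also be valid for the $\Sigma$-polytope $\operatorname{conv}(Q\cup\{z\})$, which has the additional vertex $z$.

(a) Take the polytope $Q$ of Section 3.1, with $r$ even and large. The conflicts are all $(2l-1,a,2l,b)$ with $1\le l\le t/2$ and $a\ne b$. There are $2^{gr^2/2}$ labelings with no conflict, and by Lemma 1 their points $p^\sigma$ lie outside $Q$.

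Two distinct such labelings $\sigma,\tau$ differ on some pair of blocks $2l-1,2l$. Exchanging their labels in block $2l$ gives labelings $\sigma',\tau'$ that both contain a conflict. Thus
$$\tfrac12(p^\sigma+p^\tau)=\tfrac12(p^{\sigma'}+p^{\tau'})\in Q,$$
so no query sees both $p^\sigma$ and $p^\tau$. With $M=2^{5r}$, the number of queries is at least
$$2^{gr^2/2}\ge2^{\varphi r^2/6}=M^{\varphi\log M/150}.$$

(b) Put $K=\lfloor k/2\rfloor$. If $K<1/\gamma$, then $k$ is bounded by an absolute constant, and the claim follows from (a) with $\varphi=2$. Assume that $K\ge1/\gamma$. After a translation we may work with integer points of $[-K,K]^n$.

Let $n$ be large in terms of $k$, and take
$$Q=K\cdot\operatorname{conv}\{\pm X_1,\dots,\pm X_{n^2}\},\qquad u=\lceil6K^2\ln n\rceil,\qquad D=\lceil14/\gamma^2\rceil .$$
Choose $u$ disjoint sets of $\lfloor n/u\rfloor\ge\sqrt n$ coordinates each. Form a random vector $z$ by picking one coordinate from each set and giving it the value $\pm1$. All choices are uniform and independent, and all other entries are 0.

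We first show that $z$ usually lies outside $Q$. Hoeffding's inequality gives
$$\Pr\big[\,|X_i\cdot z|\ge u/K\,\big]\le2e^{-u/(2K^2)}\le2n^{-3}.$$
So with probability at least $1-2/n\ge1/2$, every $x\in Q$ satisfies $x\cdot z<u=z\cdot z$. In that case $z\notin Q$.

We next bound the probability that a fixed query sees $z$. Call two possible values of $z$ *far* if their supports share at most $u/D$ coordinates. The average $\bar z$ of $D$ pairwise far values satisfies
$$\|\bar z\|_\infty\le1\le\gamma K,\qquad \|\bar z\|_2^2\le\frac{2u}D\le\frac{14K^2\ln n}D\le\gamma^2K^2\ln n .$$
By Theorem 3, $\bar z\in Q$. Hence a maximal pairwise far family among the values seen by one query has fewer than $D$ members. Every value seen by that query shares more than $u/D$ support coordinates with some member of the family. The query therefore sees $z$ with probability at most
$$D\cdot2^u\cdot(\sqrt n)^{-u/D}\le n^{-u/(4D)}$$
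for large $n$.

At least $\frac12n^{u/(4D)}$ queries are thus needed. Since $K\ge k/3$ and $D$ is an absolute constant, the claim follows with $M=2n^2$. □

## 4 An algorithm for the VE problem

Backtracking fixes one coordinate at a time and discards the choices that are infeasible for $P$. For a 0/1 polytope, every surviving choice defines a nonempty face, which contains a vertex [3]. With three values this fails, and Lemma 1 shows that feasible choices can far outnumber the vertices. We bound their number by describing each one with a short list of vertices.

### 4.1 Covering a point by few vertices

We allow intervals as well as single values. A *scale* in $[0,U]$ is a list of disjoint closed intervals $I_1<\dots<I_p$ in $[0,U]$, where $p\ge2$ and an interval may be a single point. Put
$$\eta=\min_{j<p}\Big(\sqrt{\min I_{j+1}}-\sqrt{\max I_j}\Big),\qquad h=\frac U{\eta^2},\qquad \ell=\lfloor4h\ln(2n)\rfloor+1 .$$
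The encoding length of the scale is counted in $L$.

A word $\alpha\in\{1,\dots,p\}^j$, with $0\le j\le n$, defines the *box*
$$B(\alpha)=\{x\in\mathbb R^n\mid x_i\in I_{\alpha_i}\text{ for }i\le j\}.$$
A vertex $w$ of $P$ is *isolated* by the scale if $P\cap B(\alpha)=\{w\}$ for some word $\alpha$ of length $n$. If the intervals are the points of $\Sigma$, then every vertex of a $\Sigma$-polytope is isolated.

**Lemma 2.** *Let $V\subseteq[0,U]^n$ be finite and nonempty. For each $j\le n$, at most $|V|^\ell$ words $\alpha$ of length $j$ satisfy $B(\alpha)\cap\operatorname{conv}V\ne\emptyset$.*

*Proof.* Let $\bar Y$ be the average of $\ell$ independent copies of a random variable $Y\in[0,U]$ with mean $\mu>0$. By convexity, for every real $\lambda$,
$$\mathbb E\,e^{\lambda Y/U}\le\exp\big(\tfrac\mu U(e^\lambda-1)\big).$$
Apply Markov's inequality with $\lambda=\ln(a/\mu)$. The probability that $\bar Y\ge a$ when $a>\mu$, or that $\bar Y\le a$ when $0<a<\mu$, is at most
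$$\exp\Big(-\frac\ell U\Big(a\ln\frac a\mu-a+\mu\Big)\Big)\le\exp\Big(-\frac\ell U\big(\sqrt a-\sqrt\mu\big)^2\Big).$$
The last step uses $\ln(a/\mu)\ge2(1-\sqrt{\mu/a})$. The case $a=0$ follows by taking a limit. Consequently,
$$\Pr\Big[\big|\sqrt{\bar Y}-\sqrt\mu\big|\ge\eta/2\Big]\le2e^{-\ell/(4h)}<\frac1n .\tag{3}$$
This also holds when $\mu=0$, since then $\bar Y=0$.

Now let $x\in B(\alpha)\cap\operatorname{conv}V$. Write $x$ as the mean of a distribution on $V$, and draw $\ell$ independent samples. By (3) and a union bound over the coordinates, some $\ell$-tuple of points of $V$ has an average $\bar x$ with
$$\big|\sqrt{\bar x_i}-\sqrt{x_i}\big|<\eta/2\quad\text{for all } i .$$
Square roots of numbers in different intervals differ by at least $\eta$. So, for $i\le j$, the value $\bar x_i$ determines $\alpha_i$. Distinct words of length $j$ thus receive distinct $\ell$-tuples. □

### 4.2 The search

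The following procedure extends a partial list of vertices or certifies that it is complete.

**Algorithm 1:** Finds a further vertex.

```
Input:  A polytope P, a scale, and a nonempty set V of vertices of P.
Output: A vertex of P outside V, or "complete".

1: call Search(empty word)
2: return "complete"

Search(α):
3: if P ∩ B(α) is empty then return
4: if conv(V) ∩ B(α) is empty then
5:     choose x in P ∩ B(α)
6:     find c with c·x > c·v for all v in V
7:     halt and output a vertex of P that maximizes c
8: if α has length less than n then
9:     for j = 1, ..., p do call Search(αj)
```

**Theorem 5.** *Let $P\subseteq[0,U]^n$ be given in the matrix model, or be a $\Sigma$-polytope given by an oracle. Let a scale in $[0,U]$ be given.*

(i) *Suppose that the scale isolates every vertex. Then Algorithm 1 is correct. It takes time $\operatorname{poly}(L,|V|)\cdot|V|^\ell$ and space $\operatorname{poly}(L,|V|)$.*

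(ii) *Without that assumption, the isolated vertices, possibly together with other vertices, can be listed in time $\operatorname{poly}(L)\cdot N^\ell$.*

*Proof.* (i) In line 6 we have $x\notin\operatorname{conv}V$, so $c$ exists and is found by linear programming. The vertex $w$ of line 7 satisfies $c\cdot w\ge c\cdot x$, and hence $w\notin V$.

Suppose that the algorithm returns "complete", and let $w$ be a vertex of $P$. Choose $\alpha$ of length $n$ with $P\cap B(\alpha)=\{w\}$. The box of every prefix of $\alpha$ contains $w$, so the search reaches $\alpha$. It does not halt there, so $\operatorname{conv}V$ meets $B(\alpha)$. As $\operatorname{conv}V\subseteq P$, we get $w\in\operatorname{conv}V$. Since $w$ is a vertex of $P$, it belongs to $V$.

A call makes recursive calls only if its box meets $\operatorname{conv}V$. By Lemma 2 there are at most $1+pn|V|^\ell$ calls. Each takes polynomial time, and the recursion depth is at most $n$.

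(ii) Run the search without lines 4–7. For each word $\alpha$ of length $n$ that passes line 3, choose $x\in P\cap B(\alpha)$, and output $x$ if it is a vertex. The point $x$ is a vertex exactly when $P\cap(2x-P)=\{x\}$, which we test by minimizing and maximizing each coordinate. Every isolated vertex is output when its box is reached. The time bound follows from Lemma 2, applied to the full vertex set of $P$. □

**Corollary 2.** *In both models,* VE($\Sigma$) *can be solved deterministically in time*

- *$\operatorname{poly}(L)\cdot N^{O(\varphi\log n)}$ for $\Sigma=\{0,1,\varphi\}$ with $\varphi\ge2$;*
- *$\operatorname{poly}(L)\cdot N^{O(k^2\log n)}$ for $\Sigma=\{0,\dots,k\}$.*

*The constants in the exponents are absolute. The same bounds, with $N$ replaced by $j$, hold for the time needed to produce the first $j$ vertices.*

*Proof.* Use the points of $\Sigma$ as the scale, with $U=\max\Sigma$. In the first case,
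$$h=\max\{\varphi,\ \varphi/(\sqrt\varphi-1)^2\}\le6\varphi .$$
In the second case,
$$h=k\big(\sqrt k+\sqrt{k-1}\big)^2\le4k^2 .$$
Find one vertex, and apply Algorithm 1 repeatedly until it returns "complete". □

Theorems 1 and 4 show that these exponents are optimal in the senses listed in Section 1.

When nothing is projected away, the entries need not come from a finite set.

**Corollary 3.** *Let $R$ consist of all columns other than 0, and suppose that $P(S,R)\subseteq[0,\varphi]^n$ with $\varphi\ge1$. Scale the $N$ elementary modes of $S$ so that $v_0=1$. Then the modes whose positive entries are all at least 1 can be listed in time $\operatorname{poly}(L)\cdot N^{O(\varphi\log n)}$. No lower bound is required on the positive entries of the other modes.*

*Proof.* Since $P(S,R)$ is nonempty and bounded, every nonzero vector of $\mathcal F$ has $v_0>0$. The scaled modes therefore correspond to the vertices of $P(S,R)$. An extreme ray of $\mathcal F$ is, up to scaling, the only vector of $\mathcal F$ with its support. So the scale $\{0\},[1,\varphi]$, for which $h=\varphi$, isolates every mode in the statement. Apply Theorem 5(ii). □

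## 5 Conclusion and future work

Under ETH, the output-polynomial enumeration of projected 0/1 polytopes does not extend to half-integral ones. For vertices in $\{0,1,\varphi\}^n$, the complexity in the combined input and output size $s$ is $s^{\Theta(\varphi\log s)}$. The ratio introduced in [7] as a measure of biological relevance is thus also the parameter that governs this enumeration problem.

Two questions remain.

1. Our lower bounds use projections or oracles. For a half-integral polytope given by inequalities without auxiliary variables, we prove only the quasi-polynomial upper bound. We do not know whether an output-polynomial algorithm exists in that case, and we do not settle vertex enumeration for general polytopes.
2. For coordinates in $\{0,\dots,k\}$, the factor $k^2$ is optimal for deterministic oracle algorithms. In the matrix model, Theorem 1 gives only a factor linear in $k$, and the correct dependence is open.
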